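# Incremental Optimization of the Basic Reproduction Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programming finds the allocation of vaccines and antidotes that minimizes the basic reproduction number $R_0$, or the spectral abscissa, for a given budget. This note studies what happens when the budget grows. We show that a larger budget, spent to minimize $R_0$, can withdraw both drugs from a region and multiply total infections by an arbitrary factor, even with reciprocal contacts and convex costs. We then determine exactly which convex costs rule this out on all reciprocal networks. The criterion is a single inequality, required along a curve for $R_0$ and on a whole rectangle for the abscissa. For general compartmental models, we prove that the worst-case price of never withdrawing a resource is a factor of exactly $e$ in cost for $R_0$, and exactly $4$ for the abscissa.

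## I. Introduction

Funds for epidemic preparedness arrive in installments, and a vaccine that has been administered cannot be reassigned. A planner therefore needs to know whether the optimal allocation for today's budget is contained in the optimal allocation for tomorrow's. If so, we call the allocations *nested*. If not, some region loses protection when the budget grows, and it is no longer clear that more money prevents more infections.

Two lines of work bear on this question. The first is *convex spectral optimization*. Preciado et al. [1] allocated vaccines and antidotes to minimize the spectral abscissa, Smith and Bullo [2] obtained geometric programs for $R_0$, and Caiza et al. [3] recently did so for local reproduction numbers. These programs treat one budget at a time. Smith and Bullo also varied the budget numerically, in an SEIR model with two drugs and a symmetric contact matrix, and compared the cumulative infections under the two targets.

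The second line concerns *greedy vaccination*. Following Cairns [4], Delmas, Dronnier, and Zitt [5] asked whether a single perfect vaccine can be deployed optimally one dose at a time. They constructed nested allocations for several structured networks and gave counterexamples for others. Their cost is the vaccinated fraction, which lies outside the geometric programming framework. Allocations that minimize the final size also need not be nested [6], although in that case more money reduces infections by definition.

We know of no earlier criterion for nestedness that covers all reciprocal networks, and no analysis of how it depends on the target or on the interaction of two drugs. This note supplies both. In particular, it settles whether the infection-versus-budget curves considered in [2] must decrease.

*Contributions.* Our results are as follows.

1. We characterize the convex costs for which optimal allocations are nested on every reciprocal network. They are exactly the costs for which a larger budget never increases infections. A single drug always qualifies. Quadratic costs for two drugs qualify for $R_0$ but can fail for the abscissa. The costs in the experiments of [2] fail for both targets.
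2. We show that an allocation plan that never withdraws a resource can match the optimal $R_0$ at every budget, at $e$ times the cost. This factor is sharp, and the sharp factor for the abscissa is $4$. The constants come from *online bidding* [7], and we adapt its known strategies and lower-bound arguments; see also [8]. Our contribution here is to realize the two versions of that problem with the two epidemic targets.
3. We give an exact three-group example in which more money starts an outbreak. We also show that the factor $e$ improves to $9/8$ for the costs in [2], on every reciprocal network.

*Organization.* Section II presents the models (§II-A, §II-B) and four lemmas (§II-C, §II-D). Section III contains the criterion for nestedness (§III-A) and the price of irrevocability (§III-B). Section IV gives examples. The two constructions are deferred to the appendices.

*Notation.* We write $\rho$ for the spectral radius and $\operatorname{diag}(x)$ for the diagonal matrix built from a vector $x$. Inequalities, minima, and suprema of vectors and matrices are entrywise. A *monomial* is a positive constant times a product of real powers of positive variables, and a *posynomial* is a sum of monomials.

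## II. Preliminaries

### A. Compartmental Models and Resources

Near a disease-free equilibrium, the infected compartments obey $\dot z=(F+V)z$. Here $F\ge0$ describes new infections, and $V=V_{od}-V_d$ is Hurwitz, with $V_d$ diagonal and $V_{od}\ge0$ off-diagonal [9]. The two *targets* are $R_0=\rho(FV^{-1})$ and the abscissa $\alpha$, which is the largest real part of an eigenvalue of $F+V$. Smith and Bullo [2, Theorem 1] proved that

$$
R_0=\inf\{r>0:\ (F+rV_{od})w\le rV_dw\ \text{ for some } w>0\}. \tag{1}
$$

We use their resource model in the monotone case, with box constraints and a separate cost for each resource.

**Assumption 1 (Monotone Resources).** The allocation $\theta$ ranges over a box $[\underline\theta,\overline\theta]$ with $\underline\theta>0$, and on this box:

1. the nonzero entries of $F$ and $V_{od}$ are non-increasing posynomials, the diagonal entries of $V_d$ are non-decreasing monomials, and $V$ is Hurwitz;
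2. the cost is $c(\theta)=\sum_j c_j(\theta_j)$, where $c_j$ is continuous, strictly increasing, convex in $\log\theta_j$, and zero at $\underline\theta_j$.

The second condition holds for any increasing posynomial minus its baseline value.

**Definition 1 (Optimal Allocations).** For a target $\Phi\in\{R_0,\alpha\}$ and a budget $t\ge0$, let $\Phi^*(t)=\min\{\Phi(\theta):c(\theta)\le t\}$. A minimizer is an *optimal allocation*. If it is unique for each $t$ and non-decreasing in $t$, the optimal allocations are *nested*.

### B. The Multigroup SEIR Model

Consider $n$ groups with dynamics

$$
\dot S_i=-\beta_iS_i(AI)_i,\qquad
\dot E_i=\beta_iS_i(AI)_i-\gamma_iE_i,\qquad
\dot I_i=\gamma_iE_i-\delta_iI_i, \tag{2}
$$

linearized at $S=s>0$. A *network* consists of $s$, the incubation rates $\gamma>0$, and a nonzero irreducible contact matrix $A\ge0$. It is *reciprocal* if $A$ is symmetric. The contact matrix in [2] is a multiple of $PP^{\mathsf T}$ for a mobility matrix $P\ge0$, so it is symmetric.

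Vaccines raise $b_i=1/\beta_i$ within $[\underline b_i,\overline b_i]$ at cost $f_i(b_i)$. Antidotes raise $\delta_i$ within $[\underline\delta_i,\overline\delta_i]$ at cost $g_i(\delta_i)$. Thus $\theta=(b,\delta)$. An interval may be a single point, in which case that drug is unavailable in that group.

**Assumption 2 (Convex Costs).** The functions $f_i$ and $g_i$ are twice continuously differentiable, vanish at their left endpoints, and satisfy $f_i',g_i'>0$ and $f_i'',g_i''\ge0$.

With these costs, model (2) satisfies Assumption 1.

To count infections, fix $\varepsilon>0$ and start (2) from $S=s$, $E=\varepsilon s$, $I=0$. Let $s_iu_i$ be the number of individuals ever infected in group $i$. Integration gives $\delta_i\int_0^\infty I_i=s_iu_i$, and hence the final size equation

$$
u_i=1+\varepsilon-\exp\Big(-\sum_j\frac{a_{ij}s_j}{b_i\delta_j}\,u_j\Big). \tag{3}
$$

The *total infections* are $\sum_i s_iu_i$.

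### C. Properties of the SEIR Model

We treat both targets at once. Given a *level* $\phi$, set

$$
(\lambda,m_i)=
\begin{cases}
(0,\ \phi), & \Phi=R_0,\\
(\phi,\ 1+\phi/\gamma_i), & \Phi=\alpha,
\end{cases} \tag{4}
$$

and, when all $m_i>0$, define

$$
x_i=b_i(\delta_i+\lambda),\qquad B(\phi)_{ij}=a_{ij}\sqrt{\frac{s_is_j}{m_im_j}}. \tag{5}
$$

Every nonzero entry of $B(\phi)$ is strictly decreasing in $\phi$.

**Lemma 1 (Level Sets).** *On any network, $\Phi(\theta)\le\phi$ if and only if $m>0$, $x>0$, and $\rho(\operatorname{diag}(x)^{-1}B(\phi))\le1$. In that case, $\Phi(\theta)=\phi$ exactly when this radius equals $1$. Moreover, $\Phi$ is strictly decreasing in each coordinate of $\theta$.*

*Proof.* We have $R_0=\rho(\operatorname{diag}(s_i/b_i)\,A\,\operatorname{diag}(\delta)^{-1})$, so the radius in the statement is $R_0/\phi$ by a diagonal similarity.

For the abscissa, the irreducible Metzler matrix $F+V$ has a positive eigenvector $(E,I)$ satisfying

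$$
(\alpha+\gamma_i)E_i=\frac{s_i}{b_i}(AI)_i,\qquad (\alpha+\delta_i)I_i=\gamma_iE_i .
$$

At $\phi=\alpha$ we therefore have $m,x>0$ and $m_ix_iI_i=s_i(AI)_i$, so the radius is $1$. The radius is strictly decreasing in $\phi$ on the half-line where $m,x>0$, which proves the equivalence.

By irreducibility, the radius is also strictly decreasing in each $x_i$. This gives the last claim. ∎

**Lemma 2 (Cumulative Infections).** *The vector $u$ in (3) is non-increasing in $\theta$.*

*Proof.* Let $\tilde\theta\ge\theta$, with solutions $\tilde u$ and $u$. The right side $T$ of (3) at $\theta$ is monotone and concave, with $T(0)>0$, and $\tilde u\le T(\tilde u)$. If $\sigma=\max_i\tilde u_i/u_i$ exceeded $1$, then $\tilde u\le T(\sigma u)<\sigma T(u)=\sigma u$, contradicting the definition of $\sigma$. ∎

### D. Optimality Conditions

Adopt Assumption 2, and omit the group index for the moment. For a price $\pi>0$ and $\lambda>-\overline\delta$, define the *local responses*

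$$
b(\pi)=\arg\min_b\{f(b)-\pi\log b\},\qquad
\delta(\pi,\lambda)=\arg\min_{\delta>-\lambda}\{g(\delta)-\pi\log(\delta+\lambda)\}. \tag{6}
$$

The minima are taken over the admissible intervals, and the minimizers are unique by strict convexity. Write $x(\pi,\lambda)=b(\pi)\,(\delta(\pi,\lambda)+\lambda)$, and let $\Omega=(\underline b,\overline b)\times(\underline\delta,\overline\delta)$. Our criterion is the inequality

$$
b^2f''(b)\,g''(\delta)\ \ge\ g'(\delta)^2. \tag{7}
$$

**Lemma 3 (Local Responses).**

1. *Both responses are non-decreasing in $\pi$. As $\lambda$ increases, $\delta(\pi,\lambda)$ does not increase and $x(\pi,\lambda)$ does not decrease.*
2. *For fixed $\lambda$, the function $x(\cdot,\lambda)$ is continuous and piecewise $C^1$. Where its elasticity $\eta=\partial\log x/\partial\log\pi$ is defined, $\eta>1$ if and only if the response $(b,\delta)$ lies in $\Omega$ and violates (7).*

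*Proof.* The responses solve

$$
bf'(b)=\pi,\qquad (\delta+\lambda)g'(\delta)=\pi,
$$

truncated at the ends of their intervals. The left sides have positive derivatives in $b$ and $\delta$, and the second is increasing in $\lambda$. This gives the regularity and the monotonicity of $b$ and $\delta$.

Suppose that $\tilde\lambda<\lambda$ but the responses to the same price satisfy $\tilde\delta+\tilde\lambda>\delta+\lambda$. Then $\tilde\delta>\delta$, and first-order optimality gives

$$
g'(\delta)\ge\frac{\pi}{\delta+\lambda}>\frac{\pi}{\tilde\delta+\tilde\lambda}\ge g'(\tilde\delta).
$$

This contradicts convexity, so $x$ is non-decreasing in $\lambda$.

Put $p=bf''/f'\ge0$ and $q=(\delta+\lambda)g''/g'\ge0$. An interior vaccine response contributes $1/(1+p)$ to $\eta$, an interior antidote response contributes $1/(1+q)$, and a response held at an endpoint contributes zero. Thus $\eta>1$ exactly when both are interior and $pq<1$. At an interior point, $\delta+\lambda=bf'/g'$, so $pq=b^2f''g''/g'^2$. ∎

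**Lemma 4 (Optimality Conditions).** *Consider a reciprocal network under Assumption 2. Say that $\pi>0$ supports $\theta$ at level $\phi$ if $m>0$, each $(b_i,\delta_i)$ is the local response to $(\pi_i,\lambda)$, and*

$$
x_iw_i=(B(\phi)w)_i\quad\text{for all } i,\qquad\text{where } w_i=\sqrt{\pi_i/x_i}. \tag{8}
$$

1. *If $\theta$ is supported at level $\phi$, then $\Phi(\theta)=\phi$, and $\theta$ is the unique optimal allocation for the budget $c(\theta)$.*
2. *If $0<t<c(\overline\theta)$, then every optimal allocation for budget $t$ costs $t$ and is supported at level $\Phi^*(t)$.*

*Proof.* The function $\Lambda(\xi)=\log\rho(\operatorname{diag}(e^{-\xi})B(\phi))$ is smooth and decreasing. It is also convex, because the spectral radius of a matrix whose entries are log-convex or zero is log-convex [10]. If $v$ is the right Perron vector at $\xi=\log x$, then symmetry of $B(\phi)$ makes $(x_iv_i)_i$ the left one. Hence

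$$
-\partial_i\Lambda(\log x)=\frac{x_iv_i^2}{\sum_jx_jv_j^2}. \tag{9}
$$

Suppose that $\pi$ supports $\theta$. Then $\Lambda(\log x)=0$, so $\Phi(\theta)=\phi$, and $\pi$ is a positive multiple of $-\nabla\Lambda(\log x)$. Let $\tilde\theta\ne\theta$ satisfy $\Phi(\tilde\theta)\le\phi$. Uniqueness in (6), followed by convexity of $\Lambda$, gives

$$
c(\tilde\theta)-c(\theta)>\sum_i\pi_i\log(\tilde x_i/x_i)\ge0 .
$$

This proves the first statement.

Now let $\theta$ be optimal for $t$, and put $\phi=\Phi^*(t)$. No allocation that costs less than $t$ reaches level $\phi$, since spending more would strictly improve it. Thus $c(\theta)=t$, and $\theta$ minimizes $c$ subject to $\Lambda(\log x)\le0$. This is a convex program in $(b,\delta)$, and $\overline\theta$ is strictly feasible.

Its Karush–Kuhn–Tucker multiplier $\nu$ is positive, since $\nu=0$ would force $\theta=\underline\theta$. With $\pi=-\nu\nabla\Lambda(\log x)$, the stationarity conditions are those of (6). Finally, (9) shows that $w$ is a multiple of $v$, which gives (8). ∎

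The optimal allocation is $\underline\theta$ for $t=0$ and $\overline\theta$ for $t\ge c(\overline\theta)$. It is therefore unique for every budget.

## III. Allocation Under a Growing Budget

### A. A Criterion for Nestedness

For a pair of costs $(f,g)$, define the *test set* of each target by

$$
\mathcal T_{R_0}=\{(b,\delta)\in\Omega:\ bf'(b)=\delta g'(\delta)\},\qquad \mathcal T_\alpha=\Omega .
$$

**Theorem 1 (Nestedness).** *Consider model (2) under Assumption 2, with target $\Phi\in\{R_0,\alpha\}$.*

1. *Suppose that every pair $(f_i,g_i)$ satisfies (7) on its test set $\mathcal T_\Phi$. Then the optimal allocations are nested on every reciprocal network, and the cumulative infections in each group are non-increasing in the budget.*
2. *Suppose that a pair $(f,g)$ violates (7) at a point of $\mathcal T_\Phi$. Then there is a three-group network with these costs in every group, a common incubation rate, and $A=PP^{\mathsf T}$ for some $P\ge0$, with the following property. For some budgets $t<\tilde t$, one group receives strictly less of both drugs at $\tilde t$, and the total infections are strictly greater at $\tilde t$. For $\Phi=R_0$, the ratio of total infections can be made arbitrarily large by the choice of the network and $\varepsilon$.*

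*Proof.* We prove the first statement here and the second in Appendix A.

It suffices to compare budgets $0<t<\tilde t<c(\overline\theta)$. Take supporting prices from Lemma 4, and mark all quantities for $\tilde t$ with a tilde. Then $\tilde\phi<\phi$ and $\tilde\lambda\le\lambda$, and every nonzero entry of $B=B(\phi)$ is strictly smaller than the corresponding entry of $\tilde B=B(\tilde\phi)$.

We first claim that, for each group,

$$
x_i<\tilde x_i\quad\Longrightarrow\quad w_i\le\tilde w_i. \tag{10}
$$

Any response that lies in $\Omega$ also lies in the test set, because $\lambda=0$ when $\Phi=R_0$. By Lemma 3, the elasticity of $x_i(\cdot,\lambda)$ is therefore at most $1$, so $\pi\mapsto\pi/x_i(\pi,\lambda)$ is non-decreasing. If $x_i<\tilde x_i$, then

$$
x_i(\pi_i,\lambda)<x_i(\tilde\pi_i,\tilde\lambda)\le x_i(\tilde\pi_i,\lambda),
$$

so $\pi_i<\tilde\pi_i$. Consequently

$$
w_i^2=\frac{\pi_i}{x_i(\pi_i,\lambda)}\le\frac{\tilde\pi_i}{x_i(\tilde\pi_i,\lambda)}\le\frac{\tilde\pi_i}{x_i(\tilde\pi_i,\tilde\lambda)}=\tilde w_i^2,
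$$

which proves (10).

Now choose $i$ to maximize $w_i/\tilde w_i$. By (8),

$$
x_i=\frac{(Bw)_i}{w_i}\le\frac{(B\tilde w)_i}{\tilde w_i}<\frac{(\tilde B\tilde w)_i}{\tilde w_i}=\tilde x_i .
$$

By (10), the maximal ratio is at most $1$, so $w\le\tilde w$. Hence, for every $j$,

$$
\pi_j=w_j(Bw)_j<\tilde w_j(\tilde B\tilde w)_j=\tilde\pi_j .
$$

Lemma 3 now gives $\theta\le\tilde\theta$, and Lemma 2 gives $\tilde u\le u$. ∎

**Remark 1 (Interpretation).** The quantity $w_i^2$ is the marginal cost of the protection level $x_i$. Because $x_i$ is a product, buying one drug makes the other more effective. The marginal cost of protection can therefore fall although each drug has a convex cost, and (7) says that it does not. The comparison at the maximal ratio is a standard device from Perron–Frobenius theory and the economics of gross substitutes. Reciprocity makes it applicable, since one vector $w$ then encodes both the marginal costs and the Perron vector.

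**Remark 2 (One Drug).** If each group has at most one drug available, then every test set is empty. The allocations are then nested for both targets and all costs satisfying Assumption 2.

**Remark 3 (Comparing the Targets).** Since $\mathcal T_{R_0}\subseteq\mathcal T_\alpha$, any costs that guarantee nestedness for the abscissa also guarantee it for $R_0$. Section IV-B shows that the converse is false.

### B. The Price of Irrevocability

When optimal allocations are not nested, a planner who cannot withdraw resources must overspend.

**Definition 2 (Roll-Outs).** A *roll-out* is a non-decreasing map $t\mapsto\theta(t)$ on $[0,\infty)$. It is *$\kappa$-competitive* if

$$
\Phi(\theta(t))\le\Phi^*(t)\quad\text{and}\quad c(\theta(t))\le\kappa t\qquad\text{for all } t\ge0 .
$$

The *price of irrevocability* $\kappa_\Phi$ of a model is the infimum of the $\kappa\ge1$ for which such a roll-out exists.

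**Theorem 2 (Sharp Prices).**

1. *Every model satisfying Assumption 1 has $\kappa_{R_0}\le e$ and $\kappa_\alpha\le4$. Model (2) under Assumption 2 also has $\kappa_\alpha\le e$.*
2. *All three bounds are sharp. For either target, $e$ is approached by SEIR models with vaccines only and costs linear in $1/\beta_i$. For the abscissa, $4$ is approached by SEIR models with antidotes only and costs $p_i(\delta_i^\omega-\underline\delta^\omega)$, where $p_i,\omega>0$.*

*Proof.* We prove the upper bounds here and their sharpness in Appendix B.

Use the amounts spent, $y_j=c_j(\theta_j)\in[0,\overline y_j]$, as coordinates. Both targets are continuous and non-increasing in $y$. By (1), the sublevel sets of $R_0$ are convex in $\log\theta$. Since $\log\theta_j$ is concave in $y_j$ and $R_0$ is non-increasing, they are convex in $y$ as well.

Let $y^*(t)$ be an optimal spending vector for budget $t$. We can choose it to be Borel measurable, since the optimal sets are nonempty and compact and have a closed graph. Define

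$$
y(t)=\min\Big\{\overline y,\ \int_0^{et}\frac{y^*(\tau)}{\tau}\,d\tau\Big\}. \tag{11}
$$

This map is non-decreasing. It costs at most $et$, because the entries of $y^*(\tau)$ sum to at most $\tau$. For $t>0$,

$$
y(t)\ge\int_t^{et}y^*(\tau)\,\frac{d\tau}{\tau}.
$$

The measure $d\tau/\tau$ has unit mass on $[t,et]$, so the right side is an average of points in the closed convex set $\{R_0\le R_0^*(t)\}$. Hence (11) is $e$-competitive.

In model (2) under Assumption 2, each $\log x_i$ is concave in $y$. Lemma 1 and the convexity of $\Lambda$, which does not require symmetry, show that the sublevel sets of $\alpha$ are convex in $y$. The same roll-out therefore works for the abscissa.

In general, take $y(0)=0$ and $y(t)=\sup\{y^*(2^l):l\in\mathbb Z,\ 2^l<2t\}$. This costs at most $4t$, and it dominates $y^*(2^l)$ for some $2^l\ge t$. Thus $\kappa_\alpha\le4$. ∎

Rule (11) divides each new unit of money in the proportions that would be optimal for the total received so far. It is a continuous version of randomized doubling, derandomized by averaging, as is done for fractional medians in [7].

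**Remark 4 (Necessity of Reciprocity).** The models that approach $e$ have one drug and linear costs. Thus the first statement of Theorem 1 fails without reciprocity.

## IV. Examples

The allocations and bounds in this section can be verified by hand.

### A. A Larger Budget That Starts an Outbreak

Take three groups with $f(b)=b-1$ and $g(\delta)=\delta-1$ on $[1,36]$, and let

$$
\big(a_{ij}\sqrt{s_is_j}\big)=
\begin{bmatrix}1871&\sqrt{1679}&0\\ \sqrt{1679}&61&66\\ 0&66&84\end{bmatrix}.
$$

For the target $R_0$, the responses are $b=\delta=\pi$, truncated to $[1,36]$. Both rows of the following table satisfy (8), so Lemma 4 shows that both allocations are optimal.

| Budget | $\pi$ | $b=\delta$ | $R_0$ | $a_{33}s_3/(b_3\delta_3)$ |
|---|---|---|---|---|
| $106$ | $(1296\cdot23/730,\ 10,\ 10)$ | $(36,10,10)$ | $3/2$ | $84/100$ |
| $156$ | $(36\cdot1679,\ 36,\ 9)$ | $(36,36,9)$ | $13/9$ | $84/81$ |

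Group 1 is fully treated at both budgets. The extra money goes to its neighbor, group 2, and further resources are moved there from group 3. The last column is the reproduction number of group 3 in isolation, and it crosses $1$.

Let $s=(\sigma,\sigma,1)$, and send $\sigma$ and then $\varepsilon$ to zero in (3). At budget $106$, the infected fraction of the population tends to zero. At budget $156$, it tends to the positive root of $u=1-e^{-28u/27}$, which is about $7\%$.

### B. Power-Law Costs

Let $f(b)=b^p-1$ and $g(\delta)=\delta^q-1$ on $[1,U]$, where $p,q\ge1$ and $U>1$. Inequality (7) becomes

$$
(p-1)(q-1)\,p\,b^p\ge q\,\delta^q .
$$

The set $\mathcal T_{R_0}$ is the curve $pb^p=q\delta^q$. Provided that this curve meets $\Omega$, nestedness is guaranteed for $R_0$ exactly when

$$
\frac1p+\frac1q\le1 .
$$

For the abscissa, it is guaranteed exactly when $(p-1)(q-1)p\ge qU^q$, which fails for any fixed exponents once $U$ is large.

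For quadratic costs, the two targets differ for every $U>1$. On reciprocal networks, a larger budget never increases infections when it is spent on $R_0$, but it can do so when it is spent on the abscissa.

### C. The Pharmaceutical Costs of Smith and Bullo

Measure $b$ and $\delta$ relative to their baseline values, writing $b\in[1,10]$ and $d=\delta/\underline\delta\in[1,2]$. The costs in the experiments of [2] are then

$$
f=\frac{b-1}{9},\qquad g=\frac{(d-1)(2-2\underline\delta)}{2-d\,\underline\delta},\qquad 0.05\le\underline\delta\le0.5. \tag{12}
$$

Since $f''=0$, inequality (7) fails everywhere. Both test sets are nonempty, because $bf'$ ranges over $(1/9,10/9)$ while $\delta g'$ starts at $(2-2\underline\delta)/(2-\underline\delta)\in[2/3,1)$. By Theorem 1, each of these cost pairs admits a network of the form $PP^{\mathsf T}$ on which more money causes more infections. We make no claim about the particular California network used in [2].

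The effect can be avoided at a small cost.

**Corollary 1.** *With the costs (12), every reciprocal network has $\kappa_{R_0}\le9/8$.*

*Proof.* The value of $R_0$ depends only on the products $x_i=b_id_i\in[1,20]$. Consider the auxiliary one-drug problem in which $x_i$ costs $\hat c(x_i)=(x_i-1)/9$. Its optimal allocations $\hat x(t)$ are nested by Remark 2. From (12),

$$
\frac{2(d-1)}{4-d}\le g\le d-1 .
$$

By the upper bound, the non-decreasing rule $b=\min\{x,10\}$, $d=\max\{1,x/10\}$ realizes $x$ at a true cost of at most $\hat c(x)$.

Conversely, we claim that $\hat c(bd)\le\frac98(f+g)$ for all $(b,d)$. Both sides are affine in $b$, and the case $b=1$ is immediate. For $b=10$, the lower bound on $g$ reduces the claim to $80d^2-247d+194\ge0$, which holds because the discriminant is negative.

It follows that the true optimum for budget $t$ is feasible in the auxiliary problem with budget $9t/8$. Realizing $\hat x(9t/8)$ by the rule above gives a $9/8$-competitive roll-out. ∎

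## V. Conclusion

We have determined when optimal allocations of vaccines and antidotes can be built up as funds arrive. On reciprocal networks, one inequality decides both whether nestedness is guaranteed and whether a larger budget can increase infections. In general, irrevocability costs a factor of at most $e$ for $R_0$ and $4$ for the abscissa, and these factors are sharp. Both results favor $R_0$ as a target, although the gap between $e$ and $4$ in the SEIR model requires costs that are not convex.

Our roll-outs take place before the outbreak, so they do not account for the depletion of susceptibles between installments. The exact worst-case price on reciprocal networks with two drugs remains open.

## Appendix A: Proof of the Second Statement of Theorem 1

The construction uses a fully treated group to amplify the effect of a small change in level.

*The network.* Let $(b_0,\delta_0)\in\mathcal T_\Phi$ violate (7), and set

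$$
\pi_0=b_0f'(b_0),\qquad \lambda_0=\frac{\pi_0}{g'(\delta_0)}-\delta_0,\qquad x_0=b_0(\delta_0+\lambda_0)>0 .
$$

Then $(b_0,\delta_0)$ is the response to $(\pi_0,\lambda_0)$. Near this point, both responses are $C^1$ in $(\pi,\lambda)$, with positive derivatives in $\pi$. By Lemma 3, the elasticity at this point is $\eta>1$.

If $\Phi=R_0$, then $\lambda_0=0$, and we take $\phi_0=1$. If $\Phi=\alpha$, we take $\phi_0=\lambda_0$. Choose a common incubation rate $\gamma>|\lambda_0|$, so that all $m_i$ equal one function $m(\phi)$, which is positive near $\phi_0$. Put

$$
r(\phi)=\frac{m(\phi)}{m(\phi_0)},\qquad \overline x(\phi)=\overline b\,(\overline\delta+\lambda),\qquad \overline x_0=\overline x(\phi_0),\qquad \chi=\frac{x_0}4 .
$$

For $\zeta\in(0,1)$ and any populations $s>0$, choose $A$ in (5) so that

$$
B(\phi_0)=
\begin{bmatrix}
\overline x_0-\chi\zeta^2&\chi\zeta&0\\
\chi\zeta&2\chi&\chi\\
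0&\chi&3\chi
\end{bmatrix}.
$$

Then $B(\phi)=B(\phi_0)/r(\phi)$. The displayed matrix is symmetric, non-negative, tridiagonal, and strictly diagonally dominant. Its Cholesky factor is therefore non-negative, and $A=PP^{\mathsf T}$ for some $P\ge0$.

*The optimal allocations.* We look for solutions of (8) with $x_1=\overline x(\phi)$. The first row gives

$$
w_1=\frac{\chi\zeta\,w_2}{r\overline x-\overline x_0+\chi\zeta^2}. \tag{13}
$$

The other two rows become

$$
rx_2-\chi\frac{w_3}{w_2}=k,\qquad rx_3-\chi\frac{w_2}{w_3}=3\chi, \tag{14}
$$

where $x_i=x(\pi_i,\lambda)$, $w_i=\sqrt{\pi_i/x_i}$, and

$$
k=k_\zeta(\phi)=2\chi+\frac{\chi^2\zeta^2}{r\overline x-\overline x_0+\chi\zeta^2}.
$$

Note that $k_\zeta(\phi_0)=3\chi$ and $k_\zeta'(\phi_0)=-(r\overline x)'(\phi_0)/\zeta^2$. For both targets, $(r\overline x)'(\phi_0)>0$.

Regard $k$ for the moment as a free parameter, so that (14) does not involve $\zeta$. At $(k,\phi)=(3\chi,\phi_0)$, the system is solved by $\pi_2=\pi_3=\pi_0$. Since $\partial\log w_i/\partial\log\pi_i=(1-\eta)/2$, its Jacobian in $(\log\pi_2,\log\pi_3)$ at that point is

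$$
x_0\begin{bmatrix}\eta-\mu&\mu\\ \mu&\eta-\mu\end{bmatrix},\qquad \mu=\frac{\eta-1}{8}>0 .
$$

The determinant is $x_0^2\,\eta(\eta-2\mu)>0$. The implicit function theorem gives $C^1$ solutions $\pi_2(k,\phi)$ and $\pi_3(k,\phi)$, and at the base point

$$
\frac{\partial\log\pi_3}{\partial k}=-\frac{\mu}{x_0\,\eta(\eta-2\mu)}<0 .
$$

Now substitute $k=k_\zeta(\phi)$. The total derivative of $\pi_3$ at $\phi_0$ tends to $+\infty$ as $\zeta\to0$. For small $\zeta$, both $b(\pi_3)$ and $\delta(\pi_3,\lambda)$ therefore have positive derivatives in $\phi$ at $\phi_0$.

Define $w_1$ by (13), and set $\pi_1=\overline x\,w_1^2$. At $\phi_0$ we have $\pi_1=\overline x_0\pi_0/(x_0\zeta^2)$. For small $\zeta$, this strictly exceeds both $\overline bf'(\overline b)$ and $(\overline\delta+\lambda_0)g'(\overline\delta)$. Hence the response of group 1 is indeed $(\overline b,\overline\delta)$ for all $\phi$ near $\phi_0$.

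Fix such a $\zeta$, and take $\tilde\phi$ slightly below $\phi_0$. By Lemma 4, the allocations at levels $\phi_0$ and $\tilde\phi$ are optimal for their costs $t$ and $\tilde t$. Since $\tilde\phi<\phi_0$, we have $\tilde t>t$, and yet $\tilde b_3<b_3$ and $\tilde\delta_3<\delta_3$.

*The infections.* These allocations do not depend on $s$. Take $s=(\sigma,\sigma,1)$ and let $\sigma\to0$. Then $a_{33}$ is fixed, $a_{31}=0$, $a_{32}s_2=O(\sqrt\sigma)$, and every $u_i$ lies in $[\varepsilon,1+\varepsilon]$. By (3), the total infections converge to the unique positive root of

$$
u=1+\varepsilon-e^{-Ru},\qquad R=\frac{a_{33}}{b_3\delta_3}.
$$

This root is strictly increasing in $R$, and $\tilde R>R$. For small $\sigma$, the total infections are therefore greater at $\tilde t$.

Finally, when $\Phi=R_0$, multiplying $A$ by a constant does not change the optimal allocations. We may thus arrange that $R<1<\tilde R$. As $\varepsilon\to0$, the first root tends to zero and the second stays bounded away from zero, so their ratio is unbounded. ∎

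## Appendix B: Proof of the Second Statement of Theorem 2

We build a network whose cycles become critical one after another as the level decreases. The counting arguments in parts B and C adapt the lower bounds for randomized and deterministic bidding in [7], where the latter proof is credited to Y. Azar.

### A. A Network of Gates

Fix integers $N,M\ge1$ and real numbers $H>0$ and $\underline\delta\in(0,1]$. Put $H'=H+1+\log N$, and choose an integer $L>\max\{3,H',NM\}$.

Take a directed path of $NM$ groups, divided into consecutive *gates* $1,\dots,N$ of $M$ groups each. For each $l\in\{1,\dots,N\}$, add a return path of new groups from the last group of gate $N$ to the first group of gate $l$. Choose its length so that the resulting cycle has $L^l$ groups. No drugs are available on the return paths.

All groups have $s=\gamma=\underline b=1$ and baseline recovery rate $\underline\delta$. The first arc of each return path has weight $ae^{H+1}$, and every other arc has weight $a$. Here $a$ is the value of $m\cdot(\underline\delta+\lambda)$ at $\phi=1$, with $m$ and $\lambda$ as in (4). For $i=1,\dots,N$, define the level $\phi_i\in(1,2)$ by

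$$
m\cdot(\underline\delta+\lambda)=a\exp(L^{-i}).
$$

At a given level, let $h_j\ge0$ be the sum of $\log\big(x/(\underline\delta+\lambda)\big)$ over the groups in gate $j$.

**Lemma 5 (Gates).** *With each $h_j$ evaluated at level $\phi_i$,*

$$
h_i\ge H'\quad\Longrightarrow\quad\Phi\le\phi_i\quad\Longrightarrow\quad\sum_{j\ge i}h_j\ge H .
$$

*Proof.* The network has exactly $N$ simple cycles, and they share a vertex. If $W_l$ is the weight of cycle $l$ in $G=\operatorname{diag}(x)^{-1}B(\phi_i)$, then $\det(\mathrm{Id}-zG)=1-\sum_lW_lz^{L^l}$. Thus $\rho(G)\le1$ exactly when $\sum_lW_l\le1$. By Lemma 1, the inequality $\Phi\le\phi_i$ is equivalent to

$$
\sum_{l=1}^N\exp\Big(H+1-L^{l-i}-\sum_{j\ge l}h_j\Big)\le1 .
$$

The term $l=i$ gives the second implication. If $h_i\ge H'$, then each term with $l\le i$ is at most $1/N$. So is each term with $l>i$, because $L>H'$. This gives the first implication. ∎

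### B. The Constant $e$

Fix an integer $K\ge2$, and let $N=K^3$ and $p_j=e^{j/K}$. Each group in gate $j$ has only a vaccine, with cost $p_j(b-1)$ on $[1,10]$. Choose $H$ large, and then $M\ge H'$ large, so that

$$
M(e^{H'/M}-1)\le(1+1/K)H .
$$

Setting $b=e^{H'/M}$ throughout gate $i$ gives $h_i=H'$. Hence $\Phi^*(t_i)\le\phi_i$ for $t_i=(1+1/K)Hp_i$, for either target.

Consider a $\kappa$-competitive roll-out. Let $Hp_jv_{ij}\ge0$ be the amount that it spends on gate $j$ between budgets $t_{i-1}$ and $t_i$, where $t_0=0$. Since $\log b\le b-1$, Lemma 5 and the cost bound give, for every $l$,

$$
\sum_{i\le l\le j}v_{ij}\ge1,\qquad
\sum_{i\le l}\sum_j e^{(j-l)/K}v_{ij}\le(1+1/K)\kappa. \tag{15}
$$

Put $N'=N-K^2$. For $i\le N'$ and $j\ge i$, comparison with an integral and the inequality $e^z\ge ez$ give

$$
\sum_{l=i}^Ne^{(j-l)/K}\ \ge\ (1-e^{-K})\,Ke^{(j-i)/K}\ \ge\ (1-e^{-K})\,e^{1-1/K}(j-i+1).
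$$

Summing the first inequality in (15) over $l\le N'$ yields

$$
\sum_{i\le N',\ j\ge i}(j-i+1)v_{ij}\ge N'.
$$

Summing the second over $l\le N$ therefore gives

$$
(1+1/K)\,\kappa N\ge(1-e^{-K})\,e^{1-1/K}N'.
$$

Thus $\kappa\ge\frac{K-1}{K+1}(1-e^{-K})e^{1-1/K}$, which tends to $e$ as $K\to\infty$.

### C. The Constant $4$

Let $\Phi=\alpha$ and $1\le\kappa<4$. Choose $q>1$ with $\bar\kappa=q^3\kappa<4$. Take $M=1$, $H=N\log2$, and $p_j=q^j$ for $j\ge0$.

Gate $j$ has only an antidote, with cost $p_j(\delta^\omega-\underline\delta^\omega)$ on $[\underline\delta,\overline\delta]$, where $\overline\delta=3e^{H'}$. Choose $\omega>0$ small enough that $\overline\delta^{\,\omega}\le q$, and then $\underline\delta$ small enough that $1-\underline\delta^\omega\ge1/q$. This model satisfies Assumption 1.

At level $\phi_i\in(1,2)$, we have $h_j=\log\frac{\delta_j+\phi_i}{\underline\delta+\phi_i}$. Setting $\delta_i=\overline\delta$ gives $h_i\ge H'$, so $\alpha^*(t_i)\le\phi_i$ for $t_i=qp_i$. Conversely, if $\alpha\le\phi_i$, then Lemma 5 gives some $j\ge i$ with $h_j\ge\log2$. This forces $\delta_j\ge1$, which costs at least $p_j/q$.

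Suppose that a $\kappa$-competitive roll-out exists, and let $J_i$ be the set of gates with $\delta_j\ge1$ at budget $t_i$. These sets increase with $i$, and they satisfy

$$
\max J_i\ge i,\qquad \sum_{j\in J_i}p_j\le q^2\kappa\,p_i .
$$

Define $j_0=0$ and $j_{l+1}=\max J_{j_l+1}$ for as long as $j_l<N$. Put $\Sigma_l=p_{j_1}+\dots+p_{j_l}$. The indices $j_1<\dots<j_{l+1}$ all lie in $J_{j_l+1}$, so

$$
\Sigma_{l+1}\le\bar\kappa\,p_{j_l}. \tag{16}
$$

In particular $p_{j_l}\le4^l$, so the sequence takes at least $N\log q/\log4$ steps to reach $N$.

On the other hand, the ratios $z_l=\Sigma_{l+1}/\Sigma_l$ exceed $1$. By (16), they satisfy $z_1\le\bar\kappa$ and

$$
z_l\le\bar\kappa\Big(1-\frac1{z_{l-1}}\Big)\le\frac{\bar\kappa}{4}\,z_{l-1}\qquad(l\ge2).
$$

Hence $1<4(\bar\kappa/4)^l$, which bounds the number of steps independently of $N$. For large $N$ this is a contradiction, so no $\kappa$-competitive roll-out exists. ∎
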